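# Scalar surrogates and the sample size required for dimension reduction in functional regression with many responses

Claude

*Autonomous unpublished manuscript*

Wang, Lin and Zhang suggested that mixed data canonical correlation analysis (MDCANCOR) can escape the curse of dimensionality of a $p$-variate response by using a linear combination of the responses as a scalar surrogate. We determine how far this is true for a Gaussian predictor, smooth directions, and a response consisting of a signal of bounded Mahalanobis length plus Gaussian error of unknown covariance. Suppose that every index has squared correlation at least $\lambda$ with some function of the response. Then, for every $p$, each index has a surrogate that retains a squared correlation of order at least $\lambda^2$. With $n\ge Cp/\lambda^2$ observations, surrogates chosen from the data recover the effective dimension reduction space and its dimensionality. Ratios of sums of transformed surrogates attain the minimax rate, which depends on $n\lambda$ and not on $p$. Conversely, for a single index, $p\to\infty$, and $\lambda$ between a fixed negative power of $p$ and a small constant, the order $\lambda^2$ is sharp and no method is uniformly consistent with $cp/\lambda^2$ observations. If the signal may have length $\sqrt p$, exponentially many observations are needed.

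AMS 2000 subject classifications: Primary 62G08, 62C20; secondary 62H20.

Keywords and phrases: Canonical correlation, Effective dimension reduction, Functional regression, Minimax lower bound, Multivariate response.

## 1. INTRODUCTION

Many studies relate one curve to a large number of outcomes. Let $x$ be a centered random element of $L^2([0,1])$ with covariance operator $\Gamma$, and write $\|\beta\|_\Gamma^2=\langle\Gamma\beta,\beta\rangle$. Dimension reduction assumes that the response $y$ depends on $x$ only through

$$B=(\langle\beta_1,x\rangle,\ldots,\langle\beta_K,x\rangle)^T,$$

where the $\beta_k$ are $\Gamma$-orthonormal. Their span $E_K$ is the effective dimension reduction (EDR) space. For scalar $y$ it can be estimated by sliced inverse regression [13, 6] or by canonical correlation with a spline basis in $y$ [7]. The penalized functional version of the latter is the MDCANCOR method of Wang, Lin and Zhang [19].

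For $y\in\mathbb R^p$, the number of slices grows exponentially in $p$. Section 6 of [19] predicts that MDCANCOR will avoid this difficulty, and proposes a linear combination of the responses as a scalar surrogate. We study that proposal in the model

$$y=y_0+\Sigma^{1/2}(u+\varepsilon),\qquad u=f(B,\eta),\qquad Eu=0,\qquad \|u\|\le A. \tag{1}$$

Here $\varepsilon\sim N(0,I_p)$, $\eta$ is an arbitrary latent variable, and $x,\eta,\varepsilon$ are independent. The center $y_0$, the positive definite matrix $\Sigma$ and the measurable link $f$ are unknown. The number $A^2$ bounds the total signal-to-noise ratio.

The closest earlier methods are the most predictable variates of Li et al. [14] and the projective resampling of Li, Wen and Zhu [12]; see [4] for a review. Their theory concerns a fixed model. The minimax theory known to us concerns a scalar response. For vector predictors and a sufficiently stable inverse regression curve, the risk depends on $n$ and the signal strength $\lambda$ through $n\lambda$ [15, 9]. For functional predictors, Chen et al. [2] obtain the $L^2$ rate when the signal is bounded away from zero. We know of no earlier matching bounds in the number of responses.

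For fixed $A$ we find two separate requirements. Finding a useful transformation of $y$ takes order $p/\lambda^2$ observations. Once that many are available, the effective sample size is $n\lambda$, whatever the value of $p$. The upper bounds hold for all $p$ and $\lambda$. The lower bound of order $p/\lambda^2$ holds for one index and small $\lambda\ge p^{-\gamma}$, with $\gamma$ arbitrary but fixed. In that range the proposal of [19] needs the smallest possible order of sample size, but a single surrogate reduces the effective sample size to $n\lambda^2$.

The proofs borrow several devices. Hermite expansions and Jensen's lower bound for mixture densities are used as in [20]. Comparisons of a Gaussian mixture with its projections appear in [5], with constants depending on the number of components. Convex combinations of half-spaces go back to Barron [1], moment matching along a hidden direction to [3], and the hybrid argument to [8].

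Section 2 describes the method, and Section 3 gives the upper and lower bounds. Section 4 treats the dimensionality. Section 5 constructs the examples behind the lower bounds, and Section 6 concludes. The main proofs are in the Appendix.

## 2. MDCANCOR WITH SCALAR SURROGATES

### 2.1 The correlation retained by a surrogate

For a unit vector $b\in\mathbb R^K$ and a function $t$ of $y$, let

$$\Lambda_b(t)=\operatorname{var}E(b^TB\mid t).$$

This is the largest squared correlation between $b^TB$ and a transformation of $t$. We omit $b$ when $K=1$.

**Theorem 2.1.** *Under model (1), for every $p$ and every unit vector $b$,*

$$\sup_{a\in\mathbb R^p}\Lambda_b(a^Ty)\ge e^{-4A^2}\Lambda_b(y)^2 .$$

Appendix A.1 contains the proof. Theorem 3.3 shows that the exponent 2 is sharp.

### 2.2 Estimation of the canonical directions

Let $S$ be the Sobolev space of order $m\ge1$, and let $PEN_m(\beta)=\|\beta^{(m)}\|^2$. For injective $\Gamma$ there is a $\Gamma$-orthonormal basis $\varphi_1,\varphi_2,\ldots$ in $S$ such that

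$$PEN_m\Big(\sum_jb_j\varphi_j\Big)=\sum_j\rho_jb_j^2,\qquad 0=\rho_1\le\rho_2\le\cdots;$$

see [21]. Given a roughness bound $R$, fix $J$ with $\rho_{J+1}\ge2R$, and put $Z=(\langle x,\varphi_j\rangle)_{j\le J}$.

The procedure uses a lower bound $\lambda$ on the signal and positive constants $\lambda_0,V,\tau$ that depend only on $A$. We run it with $\min(\lambda,\lambda_0)$ in place of $\lambda$. Let $F(h,w)$ be $h/\max(w,e^{-A^2/2})$ truncated to $[-\tau,\tau]$. Let $\sigma_k$ denote the $k$th largest singular value.

- Step 1. Split the sample into two halves, and let $P_n$ be the empirical measure of the first. With $H$ ranging over the sets $\{y:a^Ty>t\}$, put
$$\mathcal C_1=\big\{1_H/(P_nH+\lambda)^{1/16}\big\}.$$
Each member is a spline of order one, with one knot, in a scalar surrogate.
- Step 2. Let $\hat{\mathcal A}$ consist of the finite sums $\sum c_ig_i$ with $g_i\in\mathcal C_1$ and $\sum|c_i|\le V$. Put
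$$\mathcal C_2=\big\{g/(P_ng^2+\lambda)^{1/2}:\ g=F(h,w),\ h,w\in\hat{\mathcal A}\big\}.$$
- Step 3. For $i=1$ or $2$, let $S_{ik}=\sup\sigma_k(P_nZg^T)$, the supremum being over $g=(g_1,\ldots,g_k)^T$ with entries in $\mathcal C_i$. Select a $K$-tuple that attains at least $S_{iK}/2$.
- Step 4. Apply MDCANCOR to the second half with the selected $g$ as response basis. That is, successively maximize
$$\frac{\widehat{\operatorname{cov}}(\langle x,\beta\rangle,b^Tg(y))^2}{\{\langle\hat\Gamma\beta,\beta\rangle+\alpha PEN_m(\beta)\}\,\widehat{\operatorname{var}}(b^Tg(y))}$$
over $\beta\in S$ and $b\in\mathbb R^K$, under the usual orthogonality constraints. Let $\hat E^{(i)}$ be the span of the directions with nonzero correlation.

For $K=1$, the estimator $\hat E^{(1)}$ uses a single scalar surrogate. Neither estimator uses $y_0$ or $\Sigma$. To ensure measurability, the half-spaces and coefficients may be restricted to countable dense families.

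## 3. ASYMPTOTIC PROPERTIES

Fix $\Gamma$, $m$, $R>\rho_2$ and $A>0$. We make the following assumptions.

(a1) The process $x$ is Gaussian, $\Gamma$ is injective, and $1+\rho_j\asymp j^{2s}$ for some $s>1/2$.

(a2) $E_K\subset S$, and $PEN_m(\beta)\le R\|\beta\|_\Gamma^2$ for all $\beta\in E_K$.

(a3) Model (1) holds, and $\Lambda_b(y)\ge\lambda$ for every unit vector $b$.

Let $\mathcal M_K(p,\lambda)$ be the class of such models. For $K=0$ it consists of the models (1) in which $y$ is independent of $x$. Put $\nu=2s/(2s+1)$.

**Definition.** The loss of a space $\hat E$ of dimension at most $K$ is

$$L(\hat E)=\max_{\beta\in E_K,\ \|\beta\|_\Gamma=1}\ \min_{\beta'\in\hat E}\|\beta-\beta'\|_\Gamma^2 .$$

For $K=1$ this equals $1-\operatorname{cor}^2(\langle x,\hat\beta\rangle,B)$. Thus $L\to0$ is the convergence in $\Gamma$-norm used in [19].

**Theorem 3.1.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $p,K\ge1$, $0<\lambda\le1$ and $n\ge Cp/\lambda^2$. Under any model in $\mathcal M_K(p,\lambda)$, with probability at least $1-\delta$,*

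$$L(\hat E^{(1)})\le C(n\lambda^2)^{-\nu},\qquad L(\hat E^{(2)})\le C(n\lambda)^{-\nu},$$

*where $\alpha$ is of order $(n\lambda^2)^{-\nu}$ and $(n\lambda)^{-\nu}$ respectively. One can take $C=C'\exp(C'A^2)$, with $C'$ depending only on $\Gamma,m,R,\delta$.*

The proof is in Appendix A.2. No method can lower the order of this sample size.

**Theorem 3.2.** *For each $\gamma>0$ there are $c,\lambda_1>0$ such that, if $p\to\infty$, $p^{-\gamma}\le\lambda\le\lambda_1$ and $n\le cp/\lambda^2$, then*

$$\liminf\ \inf_{\hat E}\ \sup_{\mathcal M_1(p,\lambda)}P\{L(\hat E)\ge1/2\}\ge1/2 .$$

*The infimum is over all estimators, and $y_0$ and $\Sigma$ may be known.*

The two rates in Theorem 3.1 are also sharp.

**Theorem 3.3.** *(i) There is $c>0$ such that, for all $p\ge1$, $\lambda\le c$ and $n\ge1/\lambda$,*

$$\inf_{\hat E}\sup_{\mathcal M_1(p,\lambda)}P\{L(\hat E)\ge c(n\lambda)^{-\nu}\}\ge1/6.$$

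*(ii) Fix $\gamma>0$. There are $c,C>0$ such that, for large $p$ and $p^{-\gamma}\le\lambda\le\lambda_1$, some single index link in (1) satisfies*

$$\Lambda(y)\ge\lambda,\qquad \sup_a\Lambda(a^Ty)\le C\lambda^2 .$$

*For this link, any fixed $a$ and any $n\ge\lambda^{-2}$, every estimator based on $(x_i,a^Ty_i)_{i\le n}$ has loss at least $c(n\lambda^2)^{-\nu}$ with probability at least $1/6$, for some direction satisfying (a2). This holds even if the link is known.*

Both theorems are proved in Appendix A.4.

**Remark.** In the range of Theorem 3.2, multiplying the sample size by a constant takes the minimax loss from order one to order $(p/\lambda)^{-\nu}$. Assumption (a1) holds for Brownian motion with $s=m+1$. The link need not be smooth. The role of the bound $A$ is explained by Example 5.2.

## 4. ESTIMATING THE DIMENSIONALITY OF THE EDR SPACE

Assumption (a2) forces $K\le J$, as shown in Appendix A.2. Let $\hat K$ be the largest $k\le J$ with $S_{1k}\ge c_1\lambda$, and put $\hat K=0$ if there is none.

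**Theorem 4.1.** *For a suitable constant $c_1$, and $C$ as in Theorem 3.1, the condition $n\ge Cp/\lambda^2$ gives $P(\hat K=K)\ge1-\delta$ on $\mathcal M_K(p,\lambda)$ for every $K\ge0$. Under the conditions of Theorem 3.2, every estimator of $K$ has maximal error probability at least $1/2-o(1)$ on $\mathcal M_0(p,\lambda)\cup\mathcal M_1(p,\lambda)$.*

The two assertions are proved in Appendices A.2 and A.4.

## 5. EXAMPLES

In both examples $K=1$, $x$ is Gaussian, $y_0=0$ and $\Sigma=I_p$.

**Example 5.1.** Fix $\gamma>0$ and an even integer $k>4\gamma+2$. Choose distinct symmetric probability measures $\mu_+,\mu_-$ on $[-A,A]$ whose moments of order below $k$ agree. They can be obtained by normalizing the positive and negative parts of a nonzero, even, finitely supported signed measure that annihilates the polynomials of degree below $k$.

Draw independent uniform unit vectors $v_1,\ldots,v_N\in\mathbb R^p$ and independent fair signs $\omega_1,\ldots,\omega_N$. These determine the link. For each observation, draw a sign $\xi$ with

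$$E(\xi\mid x)=\theta\sin B, \tag{2}$$

where $\theta=1/2$. Independently draw a label $j$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,N\}$. Put $u=0$ if $j=0$. Otherwise put $u=tv_j$, where $t$ has law $\mu_{\xi\omega_j}$.

**Proposition 5.1.** *There are $c,C,\lambda_1>0$, depending on $A$ and $\gamma$, such that the following hold when $p\to\infty$, $p^{-\gamma}\le\lambda\le\lambda_1$ and $N=\lfloor\lambda_1/\lambda\rfloor$.*

*(i) With probability tending to one, the link satisfies $\Lambda(y)\ge\lambda$ and $\sup_a\Lambda(a^Ty)\le C\lambda^2$.*

*(ii) For any basis of at most $p^\gamma$ functions of $y$, chosen independently of the link, the largest squared population canonical correlation with $x$ is $o_P(\lambda p^{-\gamma})$.*

*(iii) If $n\le cp/\lambda^2$, the law of the sample, averaged over the link, is within $o(1)$ in total variation of a mixture of models in $\mathcal M_0(p,\lambda)$. This mixture does not depend on $\beta_1$.*

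The proof is in Appendix A.3. Part (ii) covers prespecified additive splines, tensor products and splines in random projections, provided that at most $p^\gamma$ functions are used. They all retain $o_P(\lambda^2)$, which is less than one well chosen surrogate retains.

**Example 5.2.** Let $A\to\infty$, $p\ge A^2$ and $N=\lfloor e^{A^2/17}\rfloor$. Two independent uniform unit vectors satisfy $P(|v^Tv'|>1/2)\le2e^{-p/8}$. A union bound therefore gives unit vectors $v_1,\ldots,v_N$ with $|v_i^Tv_j|\le1/2$ for $i\ne j$. Put $u=A\operatorname{sign}(B)\,\omega_jv_j$, with a uniform label $j$.

The points $\pm Av_j$ are at least $A$ apart. The one nearest to $y$ thus identifies $\operatorname{sign}(B)$ except with probability at most $2Ne^{-A^2/8}\to0$. Hence $\Lambda(y)\ge2/\pi-o(1)>1/2$.

Now let the $\omega_j$ be independent fair signs. Unless a label is repeated, the signs $\operatorname{sign}(B_i)\omega_{j_i}$ are fair, mutually independent, and independent of the curves. A repetition has probability at most $n^2/N$. For $n\le e^{A^2/40}$, the directions $\varphi_1$ and $\varphi_2$ are therefore asymptotically indistinguishable.

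So the exponential dependence on $A^2$ in Theorem 3.1 is necessary. Taking $A^2=p$ shows that the curse of dimensionality can affect every method.

## 6. CONCLUSION

Under (a1)–(a3), the prediction of [19] is correct when the total signal-to-noise ratio is bounded: a sample size linear in $p$ suffices. It fails when that ratio may be proportional to $p$. For one index and small signals $\lambda\ge p^{-\gamma}$, the required sample size has order exactly $p/\lambda^2$, and one surrogate attains it. The optimal rate is obtained by combining many surrogates.

These results concern statistical accuracy. Step 3 searches over half-spaces, and we do not claim a polynomial time implementation. The tuning uses $\lambda$, $A$, $s$ and the functions $\varphi_1,\ldots,\varphi_J$. Adaptive tuning and the sample size for signals smaller than every power of $p$ are not settled here.

## APPENDIX A. PROOF OF THEOREMS

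Half-spaces and surrogates are preserved by invertible affine maps, so we take $y_0=0$ and $\Sigma=I_p$. Let $G$ be the standard Gaussian measure on $\mathbb R^p$, with norms $\|\cdot\|_q$ and inner product $\langle\cdot,\cdot\rangle_G$. Constants $c,C$ may change from line to line. In A.1 and A.2, all constants and their reciprocals are at most $C'\exp(C'A^2)$.

### A.1 Proof of Theorem 2.1

Fix $b$, and write $B_b=b^TB$, $\zeta=E(B_b\mid y)$ and $\lambda_b=\Lambda_b(y)$. Define

$$r_v(z)=e^{v^Tz-\|v\|^2/2},\qquad w(z)=E\,r_u(z),\qquad h(z)=E\{B_b\,r_u(z)\}.$$

The law of $y$ is $w\,dG$, and $\zeta=h/w$. Jensen's inequality and $Eu=0$ give $w\ge c_0:=e^{-A^2/2}$. Since $E|B_b|\le1$ and $\langle h,r_v\rangle_G=E\{B_br_v(y)\}$,

$$c_0\lambda_b=c_0\int\frac{h^2}{w}\,dG\le\|h\|_2^2=E\{B_b\langle h,r_u\rangle_G\}\le\sup_{\|v\|\le A}|E\{B_br_v(y)\}|. \tag{3}$$

Each $r_v(y)$ is a function of $v^Ty$, and $Er_v(y)^2=e^{\|v\|^2}Ee^{2v^Tu}\le e^{3A^2}$. Squaring (3) and dividing by this bound proves the theorem. □

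### A.2 Proof of Theorem 3.1 and the first part of Theorem 4.1

The classes grow as $\lambda$ decreases, so we may assume $\lambda\le\lambda_0$ for a small constant $\lambda_0$. We write $n$ for the size of each half. Let

$$\mathcal D=\{1_H/(PH+\lambda)^{1/16}\}.$$

Let $\mathcal A(V)$ be $V$ times the absolutely convex hull of $\mathcal D$, and put $\mathcal G(V)=\{F(h',w'):h',w'\in\mathcal A(V)\}$. The map $F$ is Lipschitz with constant $(1+\tau)/c_0$.

**Lemma A.1.** *(i) $E\zeta^4\le C\lambda_b$. (ii) For a constant $V_0$, each of $h$, $w$ and $r_v$ with $\|v\|\le A$ is within $C\lambda^2$ of $\mathcal A(V_0)$ in $L^2(P)$.*

*Proof.* (i) Let $h^{(i)}$ be the Hermite component of $h$ of degree $i$. With primes denoting an independent copy,

$$\|h^{(i)}\|_2^2=E\{B_bB_b'(u^Tu')^i\}/i!\le A^{2i}/i!.$$

Gaussian hypercontractivity [10, Chapter 5] states that $\|h\|_4^2\le\sum_i3^i\|h^{(i)}\|_2^2$. Hölder's inequality then gives

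$$\|h\|_4^2\le\|h\|_2^{4/3}\Big(\sum_i27^i\|h^{(i)}\|_2^2\Big)^{1/3}\le e^{9A^2}\|h\|_2^{4/3}.$$

Since $\|w\|_2^2\le e^{A^2}$, two applications of the Cauchy–Schwarz inequality give

$$\|h\|_2^2\le\lambda_b^{1/2}\|h\|_4\|w\|_2^{1/2}\le C\lambda_b^{1/2}\|h\|_2^{2/3}.$$

Hence $\|h\|_4^4\le C\|h\|_2^{8/3}\le C\lambda_b$. It remains to note that $E\zeta^4=\int h^4w^{-3}dG$.

(ii) With $H_t=\{z:v^Tz>t\}$,

$$r_v=e^{-\|v\|^2/2}\int_{-\infty}^\infty e^t1_{H_t}\,dt,\qquad PH_t\le e^{-66t}Ee^{66v^Ty}\le Ce^{-66t}.$$

Cut the integral at $t_0=\frac1{16}\log(1/\lambda)$. The upper part has $L^2(P)$ norm at most $Ce^{-32t_0}=C\lambda^2$. The lower part is a mixture of members of $\mathcal D$, of total weight at most

$$\int_{-\infty}^{t_0}e^t\{(PH_t)^{1/16}+\lambda^{1/16}\}\,dt\le V_0 .$$

It therefore lies in the closure of $\mathcal A(V_0)$. Averaging over $u$, with weight $1$ or $B_b$, gives the assertion for $w$ and $h$. □

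We take $V=2V_0$, and $\tau$ so large that $E\zeta^4/\tau^2\le\lambda_b/2$.

**Lemma A.2.** *Let $\vartheta=(p/n)^{1/2}\le\lambda$. Let $\Delta$ be the supremum of $|(P_n-P)\psi|$ over the functions $\psi=d,\ Z_jd,\ Z_jg,\ g^2$, where $j\le J$, $d\in\mathcal D$ and $g\in\mathcal G(2V)$. Then $E\Delta\le C\vartheta$.*

*Proof.* Let $U$ be $1$ or $Z_j$, and let $\varsigma_i$ be independent fair signs. Half-spaces have VC dimension $p+1$. Their covering number at radius $t\le1$, in $L^2$ of any probability measure, is therefore at most $(C/t)^{2(p+1)}$ [18, Theorem 2.6.4].

Apply this to the empirical measure weighted by $U^2$. For any family of half-spaces, Dudley's entropy bound [18, Corollary 2.2.8] and $\log t\le t$ give

$$E_\varsigma\sup_H\Big|\frac1n\sum_i\varsigma_iU_i1_H(y_i)\Big|\le C\vartheta\,(P_nU^2)^{1/4}\Big(\sup_HP_nU^21_H\Big)^{1/4}. \tag{4}$$

Symmetrization and (4), with $U^2$ in place of $U$, show that $E\sup_H|(P_n-P)U^21_H|\le C\vartheta$. For $\lambda\le\ell\le2$ it follows that

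$$E\sup_{PH\le\ell}P_nU^21_H\le(3\ell)^{1/2}+C\vartheta\le C\ell^{1/2}.$$

On the family $\{PH\le\ell\}$, the expectation of (4) is thus at most $C\vartheta\ell^{1/8}$. Summing over the dyadic shells $\ell/2<PH+\lambda\le\ell$ yields

$$E\sup_{d\in\mathcal D}\Big|\frac1n\sum_i\varsigma_iU_id(y_i)\Big|\le C\vartheta\sum_\ell\ell^{1/16}\le C\vartheta. \tag{5}$$

The same bound, multiplied by $2V$, holds for $\mathcal A(2V)$.

We next use the vector contraction inequality [16]. It states that if $|\psi_i(t)-\psi_i(t')|\le\|\phi_i(t)-\phi_i(t')\|$ for vector-valued $\phi_i$, then

$$E\sup_t\sum_i\varsigma_i\psi_i(t)\le\sqrt2\,E\sup_t\sum_{i,l}\varsigma_{il}\phi_{il}(t).$$

Take $t=(h',w')$ and $\phi_i=CU_i(h'(y_i),w'(y_i))$. Since $F$ and $F^2$ are Lipschitz, (5) extends to the classes $\{\pm Z_jg\}$ and $\{\pm g^2\}$. Symmetrization finishes the proof. □

*Selection of the basis.* Fix a small constant $c_*$. If $n\ge Cp/\lambda^2$, then $\Delta\le c_*\lambda$ with probability at least $1-\delta/2$. We work on this event. Corresponding members of $\mathcal C_1$ and $\mathcal D$ then differ by a factor between $1/2$ and $2$, so that

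$$\mathcal A(V_0)\subset\hat{\mathcal A}\subset\mathcal A(2V).$$

Put $\kappa_1=\lambda$ and $\kappa_2=\lambda^{1/2}$. Every $g\in\mathcal C_i$ satisfies

$$Pg^2\le4,\qquad P\|B\|^2g^2\le C\kappa_i^2/\lambda^2,\qquad\|(P_n-P)Zg\|\le Cc_*\kappa_i. \tag{6}$$

For $i=1$, use $Pd^4\le1$ on $\mathcal D$. For $i=2$, use $|F|\le\tau$ and the fact that the squared normalizing factor is at least $\max(PF^2,\lambda)$.

We claim that, for every unit vector $b$,

$$\sup_{g\in\mathcal C_i}|PB_bg|\ge c\kappa_i. \tag{7}$$

For $i=1$, (3) and Lemma A.1(ii) give $c_0\lambda\le V_0\sup_{\mathcal D}|PB_bd|+C\lambda^2$. This suffices for small $\lambda_0$.

For $i=2$, the truncation of $\zeta$ is $F(h,w)$, and

$$PB_bF(h,w)\ge\lambda_b-E\zeta^4/\tau^2\ge\lambda_b/2 .$$

By Lemma A.1(ii), some $g\in\mathcal G(V_0)$ is within $C\lambda^2$ of $F(h,w)$. For small $\lambda_0$ it satisfies $PB_bg\ge\lambda_b/4$ and $P_ng^2+\lambda\le6\lambda_b$. Since $\lambda_b\ge\lambda$, this proves (7).

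Choose $K$ of the vectors $PBg$, $g\in\mathcal C_i$, whose absolute determinant is at least half the supremum. By Cramer's rule, every other such vector is a combination of these with coefficients at most $2$ in absolute value. Thus (7) gives a $K$-tuple with $\sigma_K(PBg^T)\ge c\kappa_i/(2\sqrt K)$.

Gaussianity gives $PZg^T=M\,PBg^T$, where $M=EZB^T$. By (a2) and $\rho_{J+1}\ge2R$, we have $1/2\le\|Mb\|^2\le1$ for unit $b$. In particular $K\le J$. For small $c_*$, (6) now gives $S_{iK}\ge c_1\kappa_i$, where $c_1$ does not depend on $c_*$ or $K$. It also shows that the tuple selected in Step 3 satisfies

$$\sigma_K(PBg^T)\ge c_1\kappa_i/4. \tag{8}$$

For $k>K$, including the case $K=0$, the matrix $PZg^T$ of any $k$-tuple has rank below $k$. Hence $S_{1k}\le Cc_*\lambda<c_1\lambda$. This proves that $\hat K=K$.

*The canonical directions.* Condition on the first half. Write $\kappa=\kappa_i$ and $\alpha=(n\kappa^2)^{-\nu}$. In the coordinates $(\varphi_j)$, the $\Gamma$-norm is the $\ell^2$ norm, and $x$ becomes a sequence $X$ of independent standard normal variables. Let $\boldsymbol\beta:\mathbb R^K\to\ell^2$ have columns $\beta_k$. Then $X=\boldsymbol\beta B+W$, where $W$ is centered, is independent of $(B,y)$, and has covariance at most $I$.

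Put $T=\operatorname{diag}\{(1+\alpha\rho_j)^{-1}\}$. By (a1) and (a2), for unit $b$,

$$\operatorname{tr}T\le C\alpha^{-1/(2s)}=Cn\kappa^2\alpha,\qquad\|(I-T)\boldsymbol\beta b\|^2\le R\alpha.$$

Let $T+\Omega$ be the sample covariance of $T^{1/2}X$. The Gaussian covariance bound of [11] gives

$$E\|\Omega\|\le C\{(\operatorname{tr}T/n)^{1/2}+\operatorname{tr}T/n\}\le C\alpha^{1/2}.$$

Centering contributes only $\operatorname{tr}T/n$ to this bound.

Let $\hat D$ be the sample cross-covariance of $B$ and $g$, and let $\Xi$ be that of $T^{1/2}W$ and $g$. By (6) and independence,

$$E\|\hat D-PBg^T\|\le\frac{C\kappa}{\lambda\sqrt n},\qquad E\|\Xi\|^2\le\frac{C\operatorname{tr}T}{n}\le C\kappa^2\alpha.$$

Since $n\lambda^2$ exceeds a large constant, (8) and Markov's inequality show that, with probability at least $1-\delta/4$,

$$\sigma_K(\hat D)\ge c\kappa,\qquad\|\Xi\|\le C\kappa\alpha^{1/2},\qquad\|\Omega\|\le C\alpha^{1/2}\le1/2 .$$

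At $\beta=T^{1/2}z$, the penalized variance in Step 4 equals $\langle(I+\Omega)z,z\rangle$. The canonical directions therefore span the range of

$$T^{1/2}(I+\Omega)^{-1}(T^{1/2}\boldsymbol\beta\hat D+\Xi).$$

Apply this operator to $\hat D^{-1}b$. The result differs from $\boldsymbol\beta b$ by at most

$$(R\alpha)^{1/2}+2\|\Omega\|+2\|\Xi\|/\sigma_K(\hat D)\le C\alpha^{1/2}.$$

Hence $L(\hat E^{(i)})\le C\alpha$. A union bound over $i=1,2$ completes the proof. □

### A.3 Proof of Proposition 5.1

On the real line, define

$$w_0=\tfrac12\int r_t\,d(\mu_++\mu_-)(t),\qquad h_0=\tfrac12\int r_t\,d(\mu_+-\mu_-)(t).$$

Let $\Psi_h(\varrho)$ be the covariance of $h_0$ evaluated at two standard normal variables with correlation $\varrho$, and define $\Psi_w$ likewise. If $\chi_i$ are the orthonormal Hermite coefficients of $h_0$, then $\Psi_h(\varrho)=\sum_i\chi_i^2\varrho^i$, and only even $i\ge k$ occur. The function $w_0$ is also even. Therefore

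$$0\le\Psi_h(\varrho)\le C\varrho^k,\qquad0\le\Psi_w(\varrho)\le C\varrho^2,\qquad\Psi_h(1)>0. \tag{9}$$

Given $\xi$, the response has $G$-density $w+\xi h$, where now

$$w(z)=\frac12+\frac1{2N}\sum_jw_0(v_j^Tz),\qquad h(z)=\frac1{2N}\sum_j\omega_jh_0(v_j^Tz).$$

Since $E(B\sin B)=e^{-1/2}$, we have $E(B\mid y)=\theta e^{-1/2}h/w$.

From now on, $\varrho$ is the inner product of two independent uniform unit vectors. Its even moments are at most those of $N(0,1/p)$.

(i) For $\phi=1$ or $\phi=w$, put $I_{ij}=\int h_0(v_i^Tz)h_0(v_j^Tz)\phi\,dG$. Hölder's inequality shows that these numbers are bounded.

The integral $I_{12}$ is a convex combination of integrals in which $\phi$ is $1$ or a single $w_0(v_l^Tz)$. Each of these is a bounded continuous function of the inner products of at most three vectors. It vanishes when the distinct vectors are orthogonal, because one factor $h_0$ is then independent of the other factors and has mean zero. Hence $EI_{12}^2\to0$, uniformly in $N$.

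The sum $\sum_{i\ne j}\omega_i\omega_jI_{ij}$ has second moment at most $2N^2EI_{12}^2$, and so it is $o_P(N)$. Consequently

$$\|h\|_2^2=\frac{\Psi_h(1)+o_P(1)}{4N},\qquad\int h^2w\,dG\le\frac{C+o_P(1)}N.$$

The Cauchy–Schwarz inequality gives $\int h^2w^{-1}dG\ge\|h\|_2^4/\int h^2w\,dG$. Thus $\Lambda(y)\ge\lambda_1/N$ with probability tending to one, for a constant $\lambda_1>0$. With $N=\lfloor\lambda_1/\lambda\rfloor$ we obtain $\Lambda(y)\ge\lambda$, and $N\asymp1/\lambda\le p^\gamma$.

For a unit vector $a$, let $h_a$ be the conditional expectation of $h$ given $a^Tz$ under $G$. Because $w\ge1/2$,

$$\Lambda(a^Ty)\le\|h_a\|_2^2=\sum_{i\ge k}\chi_i^2\Big\{\frac1{2N}\sum_j\omega_j(v_j^Ta)^i\Big\}^2\le\frac C{N^2}\Big\{\sum_j(v_j^Ta)^k\Big\}^2 .$$

The last sum is at most the largest eigenvalue of the Gram matrix of the tensors $v_j^{\otimes k/2}$. That eigenvalue is at most

$$1+N\max_{i\ne j}|v_i^Tv_j|^{k/2}=1+O_P\{p^\gamma(\log p/p)^{k/4}\}=1+o_P(1).$$

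This proves (i).

(ii) Every function of finite variance belongs to $L^2(G)$, since $w\ge1/2$. Take the span of the basis and the constants, intersect it with $L^2(G)$, and let $\Pi$ be the orthogonal projection onto the result. The largest squared canonical correlation is at most $\|\Pi h\|_2^2$.

The second moment operator of the random function $h_0(v_1^T\cdot)$ has Hilbert–Schmidt norm $\{E\Psi_h(\varrho)^2\}^{1/2}\le Cp^{-k/2}$. Its operator norm is no larger. Averaging over the signs gives

$$E\|\Pi h\|_2^2\le C(p^\gamma+1)p^{-k/2}/N=o(\lambda p^{-\gamma}).$$

(iii) Let $Q_i$ be the averaged law of the sample when observations with labels $1,\ldots,i$ use an independent fair sign in place of $\xi$. Then $Q_0$ is the law in question. The law $Q_N$ is a mixture of models in $\mathcal M_0(p,\lambda)$ and does not involve $\beta_1$.

To compare $Q_{i-1}$ with $Q_i$, condition on all the $\omega_j$ and on the $v_j$ with $j\ne i$. Condition also on the set $I$ of observations whose label is $0$ or $i$, and on all observations outside $I$. These variables have the same law under both measures and are independent of $v_i$.

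Reveal also the signs $\xi$ of the observations in $I$. Given these signs, the curves in $I$ are independent of the responses and have the same law under both measures. It thus suffices to compare the pairs $(\xi,y)$ in $I$.

Put $\pi=1/(N+1)$. Given $v_i$, each pair has one of the densities

$$1+\pi\{w_0(v_i^Tz)-1\}+\pi\xi\omega_ih_0(v_i^Tz),\qquad1+\pi\{w_0(v_i^Tz)-1\}$$

with respect to the product of a fair sign and $G$. Take products over $I$ and average over $v_i$. The squared $L^2$ distance between the two resulting densities is exactly

$$E\big[\{1+\pi^2\Psi_w(\varrho)+\pi^2\Psi_h(\varrho)\}^{|I|}-\{1+\pi^2\Psi_w(\varrho)\}^{|I|}\big].$$

By (9), this is at most $Cn\pi^2E\{\varrho^k\exp(Cn\pi^2\varrho^2)\}$.

If $n\le cp/\lambda^2$ with $c$ small, then $Cn\pi^2\le p/4$. Expanding the exponential and comparing moments with $N(0,1/p)$ bounds the squared distance by $Cp^{1-k/2}$. The $L^1$ distance is at most the $L^2$ distance, so

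$$\|Q_0-Q_N\|_{TV}\le CNp^{1/2-k/4}\le Cp^{\gamma+1/2-k/4}\to0.\qquad\square$$

### A.4 Proof of Theorems 3.2 and 3.3 and the second part of Theorem 4.1

Both $\varphi_1$ and $\varphi_2$ satisfy (a2). By Proposition 5.1(i), either direction, combined with the random link, gives a model in $\mathcal M_1(p,\lambda)$ with probability tending to one. By part (iii), the two averaged laws are $o(1)$ apart.

No direction has squared correlation above $1/2$ with both $\langle x,\varphi_1\rangle$ and $\langle x,\varphi_2\rangle$. The two averaged probabilities of $\{L\ge1/2\}$ therefore sum to at least $1-o(1)$. This proves Theorem 3.2. Comparing $Q_0$ with $Q_N$ in the same way proves the second part of Theorem 4.1.

For Theorem 3.3, consider any link that depends on $B$ only through a sign satisfying (2), with $0<\theta\le1/2$. Let $t$ be a function of $y$ with $\Lambda(t)\le\ell$, where $n\ell\ge1$, and put $\psi=E(\xi\mid t)$. Given $x$, the density of $t$ relative to its marginal law is $1+\theta\psi\sin B$. Moreover $\Lambda(t)=\theta^2e^{-1}E\psi^2$.

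Bound the Kullback–Leibler divergence by the chi-square divergence. For the samples $(x_i,t_i)_{i\le n}$ under two unit directions $\beta$ and $\beta'$, this gives

$$KL\le2n\theta^2E\psi^2\,E(\sin B-\sin B')^2\le2e\,n\ell\,\|\beta-\beta'\|_\Gamma^2. \tag{10}$$

We apply Assouad's method [17]. Let $D=\lceil(n\ell)^{1/(2s+1)}\rceil$ and $\epsilon^2=c/(n\ell)$, and put

$$\beta_\iota=(1-D\epsilon^2)^{1/2}\varphi_1+\epsilon\sum_{j=1}^D\iota_j\varphi_{j+1},\qquad\iota\in\{-1,1\}^D .$$

For small $c$, these directions satisfy (a2) and $D\epsilon^2\le1/4$. By (10) and Pinsker's inequality, the laws at neighboring vertices are at most $1/4$ apart in total variation. Under the uniform prior, any estimator of $\iota$ makes at least $3D/8$ errors on average. It therefore makes at least $D/4$ errors with probability at least $1/6$.

Normalize $\hat\beta$ to have unit $\Gamma$-norm and a nonnegative first coordinate. Its correlation $r$ with $\beta_\iota$ is at least $-1/2$, so

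$$L=1-r^2\ge\|\hat\beta-\beta_\iota\|_\Gamma^2/4 .$$

Estimating $\iota$ by the signs of the coordinates of $\hat\beta$ shows that

$$L\ge D\epsilon^2/16\ge c(n\ell)^{-\nu}$$

with probability at least $1/6$, for some $\iota$.

For part (i), take $u=A\xi(1,0,\ldots,0)^T$ and $t=y$. Then $\Lambda(y)$ is a positive constant multiple of $\theta^2$. For small $\lambda$ we can therefore arrange $\Lambda(y)=\ell=\lambda$. For part (ii), take a link from Proposition 5.1(i), with $t=a^Ty$ and $\ell=C\lambda^2$, where $C\ge1$. □
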